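# Degree Bounds for Polynomial Ranking Supermartingales of Diffusive Loops

Claude

*Autonomous unpublished manuscript*

**Abstract.** Template-based termination analysis searches for a polynomial ranking supermartingale (pRSM) of a degree chosen by the user, and a failed search says nothing about higher degrees. We remove this parameter for *diffusive loops*. These are single loops with polynomial guards, tests and demonic choices, whose increments are bounded, have mean zero and have uniformly nondegenerate covariance. The guard may be unbounded and non-convex, and certificates cover all initial valuations.

If such a loop has a pRSM, then it has one whose degree is bounded in terms of the number of variables, the total degree of the guard and the conditioning of the noise. Hence it is decidable whether a pRSM of any degree exists.

For a conjunction of $m$ linear inequalities and fixed conditioning, the bound is $O(\log m)$ in every dimension. For these guards a cubic pRSM exists whenever the termination time has a finite moment of order $C\log m$ from every initial valuation, for a suitable constant $C$. The degree bound is optimal up to a factor $O((\log\log m)^3)$, and the moment order up to a constant factor.

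## 1 Introduction

*Polynomial Certificates.* A ranking supermartingale is a nonnegative function of the program state that decreases in expectation by a fixed amount at every step. It proves that the expected termination time is finite [5, 9]. Linear functions cannot do this when the variables have no drift, as in a fair Gambler's Ruin. Chatterjee, Fu and Goharshady [6] therefore introduced polynomial ranking supermartingales, and synthesized them by linear and semidefinite programming.

*The Degree Question.* Their method begins by fixing a degree. This leaves three questions open.

- After a failure, how far should the degree be raised before giving up?
- Can one decide whether any degree works?
- Which runtime behaviour guarantees a polynomial certificate on an unbounded state space?

*Previous Results.*

- *Fixed degree.* Existence of a pRSM of a given degree is decidable [6, Theorem 3]. The semi-completeness result of [6] needs a compact guard and gives no stopping rule.
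- *Completeness.* Complete supermartingale rules are known when arbitrary functions are allowed [1, 9, 16]. For polynomials, the converse theorems that we know rely on compactness. This holds for nonprobabilistic loops [17] and for stochastic reach-avoid problems [19]. Expected runtimes can be computed for random-walk loops with one linear guard inequality [10].
- *Unbounded degree.* Zhu and Kincaid [20] synthesize polynomial ranking functions of arbitrary degree for nonprobabilistic loops. Their completeness is relative to a weak theory of arithmetic. For switched linear systems, the degree of a polynomial Lyapunov function has no bound in terms of the size and number of the matrices [2].
- *Walks in cones.* Moments of exit times from cones are governed by homogeneous harmonic functions [4, 8], which have analogues for fully nonlinear equations [3]. Humbert and Raschel [12] study when the corresponding discrete harmonic functions are polynomials. We use the classical comparison method from this literature.

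*Our Contributions.* Consider a diffusive loop with $n$ variables whose covariances have eigenvalues in $[1,\kappa]$.

1. *Polynomial guards.* Let $e$ be the sum of the degrees of the guard polynomials. If a pRSM exists, then one exists below an explicit degree $D(n,e,\kappa)$, whatever the constants in the program. If the termination time has a finite moment of order $D/2$ from every initial valuation, then degree $4e$ suffices (Theorem 1).
2. *Conjunctive linear guards.* For $m$ inequalities, the two degrees become $72\kappa^3\min\{\log_2 4m,\,n\}$ and $3$ (Theorem 2).
3. *Decidability.* Existence of a pRSM of unrestricted degree is decidable for diffusive loops. It is also decidable for demonic random walks with arbitrary drifts, provided that the guard is a conjunction of linear inequalities and the noise is two-sided (Theorems 3 and 4).
4. *Lower bounds.* Already for $\kappa=1$, some loops need degree $\Omega(n/\log^2 n)$ and $\Omega(\log m/(\log\log m)^3)$ (Theorem 5). A classical pursuit loop has finite moments of order $\Omega(\log m)$ but no pRSM at all (Theorem 6).

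To our knowledge, these are the first bounds of this kind for multi-dimensional probabilistic loops with unbounded guards.

*Technical Contributions and Novelty.* If the guard contains a cone, the comparison method bounds the degree of *every* pRSM. That bound tends to infinity as the cone narrows. Our main step is to construct low-degree pRSMs, in closed form, for all guards that contain no sufficiently wide cone. The two cases together give a uniform bound.

*Organization of the Paper.* Sections 2 and 3 define the loops and the problem. Section 4 develops the tools. Section 5 gives the degree bounds and the algorithm, Section 6 the lower bounds, and Section 7 concludes. The proofs are in the appendices.

## 2 Probabilistic Loops

### 2.1 Basic Notations and Concepts

We write $|x|$ for the Euclidean norm. A *form* is a homogeneous polynomial. The *leading form* of a polynomial is its homogeneous part of highest degree. For a symmetric matrix $\Sigma$, put
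$$L_\Sigma F=\operatorname{tr}(\Sigma\,\nabla^2F),\qquad |y|_\Sigma^2=y^{\mathsf T}\Sigma y .$$
Let $\mathcal S_\kappa$ be the set of symmetric matrices with all eigenvalues in $[1,\kappa]$.

### 2.2 Diffusive Loops

**The Syntax.** A loop over $x\in\mathbb R^n$ has the shape
$$\textbf{while }\phi(x)\textbf{ do}\quad\text{choose } j \text{ with }\psi_j(x);\quad x:=x+U_j(x,r)\quad\textbf{od}.$$
The guard $\phi$ and the finitely many tests $\psi_j$ are Boolean combinations of polynomial inequalities. Some test holds wherever $\phi$ does. Each $U_j$ is a polynomial map. The vector $r$ consists of bounded sampling variables, drawn afresh in each iteration. Bernoulli sampling variables express probabilistic branching.

For algorithmic statements, all coefficients are rational, and the moments of $r$ are rational and computable.

**The Semantics.** Let $G$ be the set defined by $\phi$. A scheduler chooses an enabled index $j$ as a measurable function of the history. This defines a process $X_0,X_1,\dots$, and the termination time is $T=\min\{t:X_t\notin G\}$. An *increment at* $x\in G$ is a random vector $U=U_j(x,r)$ with $j$ enabled at $x$.

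**Definition 1 (Diffusive Loop).** A loop is *$\kappa$-diffusive* if there is a constant $b$ such that every increment $U$ at every point of $G$ satisfies
$$|U|\le b,\qquad \mathbb E\,U=0,\qquad \operatorname{Cov}(U)\in\mathcal S_\kappa .$$
It is *diffusive* if this holds for some $\kappa$ after an invertible linear change of variables.

Linear changes of variables preserve degrees and termination times. In particular, a bounded zero-mean random walk with one nonsingular covariance matrix can be treated as $1$-diffusive.

*Example 1.* Five gamblers play independent fair games until one is ruined:
$$\textbf{while } x_1\ge0\wedge\dots\wedge x_5\ge0\textbf{ do } x:=x+r\textbf{ od},$$
where $r$ is uniform on $\{-1,1\}^5$. This loop is $1$-diffusive and its guard is unbounded.

## 3 Termination Certificates and the Degree Problem

As in [6], an invariant is part of the input. Here it is a semialgebraic set $I$ that contains $G$ and all successors of points of $G$, and lies within bounded distance of $G$. The closed $b$-neighbourhood of $G$ is one choice.

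**Definition 2 (pRSM).** A polynomial $\eta$ is a *pRSM* if

- C1: $\eta\ge0$ on $I$;
- C2: $\mathbb E\,\eta(x+U)\le\eta(x)-1$ for every $x\in G$ and every increment $U$ at $x$.

In the label-wise formulation of [6], $\eta$ is the polynomial at the loop head. The labels inside the body can use multiples of $\eta$ shifted by constants. A pRSM gives $\mathbb E\,T\le\eta(X_0)$ for every $X_0\in G$ and every scheduler.

*Example 2.* In Example 1, let $I=[-1,\infty)^5$, $s_i=x_i+1$ and
$$\eta=\sum_{i=1}^5 s_i\Big(s_i-\tfrac25\sum_{j=1}^5s_j\Big)^2 .$$
The expected change of $\eta$ is $-\frac15\sum_is_i$, which is at most $-1$ on $G$. So $\eta$ is a pRSM.

There is no quadratic pRSM. C1 makes the coefficients of all $x_i^2$ nonnegative, whereas C2 makes their sum negative.

We study the following problem.

- **Input:** a loop and an invariant.
- **Output:** a pRSM if one of any degree exists, and "none" otherwise.

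## 4 Leading Forms and Barriers

Fix a $\kappa$-diffusive loop. Let $G_\infty$ be the compact set of limit points of $x/|x|$ as $x\in G$ tends to infinity. The following three lemmas are proved in Appendix A.

**Lemma 1.** *Let $f$ be a form of degree at least $3$ such that $f>0$ and $L_\Sigma f<0$ on $G_\infty$ for all $\Sigma\in\mathcal S_\kappa$. Then $f-c|x|^2+c'$ is a pRSM for suitable constants $c,c'$.*

**Lemma 2.** *Let $\eta$ be a pRSM with leading form $f$, and suppose that $tu\in G$ for all large $t$. Then $\deg\eta\ge2$, and*
$$f(u)\ge0\quad\text{and}\quad L_\Sigma f(u)\le0\ \text{ for some }\Sigma\in\mathcal S_\kappa. \tag{1}$$
*The last inequality can be taken strict if $\deg\eta=2$.*

An open cone $\Omega$ is *eventually in the guard* if every compact set $C$ of unit vectors in $\Omega$ satisfies $tC\subseteq G$ for all large $t$.

**Definition 3 (Barrier).** Let $\Omega\ne\mathbb R^n$ be a nonempty open convex cone, and let $D\ge2$. A *barrier of order $D$* is a smooth function $g:\Omega\to(0,\infty)$ that is positively homogeneous of degree $1$, tends to $0$ at $\partial\Omega$, and satisfies
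$$(D-1)|\nabla g|_\Sigma^2+g\,L_\Sigma g\ \ge\ c \tag{2}$$
on $\Omega$, for some $c>0$ and all $\Sigma\in\mathcal S_\kappa$.

The next lemma is a version of the standard comparison argument (cf. [3, 4]).

**Lemma 3.** *Suppose that $\Omega$ has a barrier of order $D$.*

*(a) Every nonzero form that satisfies (1) at all $u\in\Omega$ has degree less than $D$.*

*(b) If $\Omega$ is eventually in the guard, then every pRSM has degree less than $D$. Moreover, from some initial valuation, $\mathbb E\,T^{D/2}=\infty$ under every scheduler.*

*Example 3 (Round Cones).* Given a unit vector $v$, write $x=yv+z$ with $z\perp v$. For $a>0$, put
$$\Omega(v,a)=\{x: y>\sqrt a\,|z|\},\qquad g=\sqrt{y^2-a|z|^2}.$$
Then $|\nabla g|\ge1$ and $\frac12L_\Sigma(g^2)\ge1-a\kappa(n-1)$. The left side of (2) equals $(D-2)|\nabla g|_\Sigma^2+\frac12L_\Sigma(g^2)$. Hence $g$ is a barrier of every order $D\ge2$ with $D>1+a\kappa(n-1)$.

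## 5 The Synthesis Algorithm

### 5.1 Degree Bounds

**Theorem 1 (Polynomial Guards).** *Consider a $\kappa$-diffusive loop in $n$ variables. Let $e\ge1$ be the sum of the degrees of the polynomials in $\phi$, and put*
$$D=\kappa n\,(140\,\kappa n e^3)^{2\cdot5^e}.$$
*At least one of the following holds.*

*(a) There is a pRSM of degree at most $4e$.*

*(b) Every pRSM has degree less than $D$, and from some initial valuation $\mathbb E\,T^{D/2}=\infty$ under every scheduler.*

*In particular, if a pRSM exists, then one of degree less than $D$ exists.*

The proof is in Appendix B. The bound does not depend on the coefficients of the guard, on the tests $\psi_j$ or on the step bound $b$. For fixed $e$, it is polynomial in $n$ and $\kappa$.

**Corollary 1 (Completeness).** *If the termination time of a diffusive loop has finite moments of all orders from every initial valuation, then the loop has a pRSM of degree at most $4e$.*

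This covers every diffusive loop that has a concentration bound, in the sense of [6], from every initial valuation.

For conjunctive linear guards, the dimension can be eliminated from the bound.

**Theorem 2 (Linear Guards).** *Consider a $\kappa$-diffusive loop in $n$ variables whose guard is a conjunction of $m\ge1$ linear inequalities. Put*
$$D=72\,\kappa^3\min\{\log_2 4m,\ n\}.$$
*Then there is a pRSM of degree at most $3$, or alternative (b) of Theorem 1 holds with this $D$. The same is true for every convex guard, with $D=72\kappa^3n$.*

The proof is in Appendix C.

*Remark 1 (Positivstellensatz Form).* The cubic in the proof is $\sum_iw_is_i(s_i-\beta S)^2$. Here the $s_i$ are shifted guard expressions, $w_i\ge0$ and $S=\sum_iw_is_i$. Suppose that each $U_j$ is independent of $x$, and that $I$ is obtained by relaxing the guard inequalities. Then this expression is already a Putinar representation for C1, and C2 is an implication between linear inequalities. So in this case the semidefinite program of [6] is feasible with a cubic template and quadratic multipliers, without any compactness assumption.

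*Remark 2 (Zero Drift Is Needed).* With drift, no degree bound can be independent of the constants. Take the guard $|x|\le N$, the invariant $|x|\le N+1$, and a unit step that points towards $0$ with probability $2/3$. A pRSM exists for every $N$, by the argument of Case 1 in Appendix D. The expected time from $0$ is exponential in $N$. For a fixed degree, however, the infimum of $\eta(0)$ is a semialgebraic function of $N$, and so is polynomially bounded.

With drift we can still obtain a bound that depends on the constants.

**Definition 4 (Biased Walk).** A *biased walk* is a loop with the following properties.

- The guard is a conjunction of linear inequalities, and all tests are *true*.
- The increments $U_j$ do not depend on $x$, and their means are arbitrary.
- The noise is *two-sided*: $\mathbb P(\theta\cdot U_j>0)>0$ for all $j$ and all $\theta\ne0$.

The running example of [6] is a biased walk.

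**Theorem 3.** *Given a biased walk, one can either conclude that it has a pRSM or compute an upper bound on the degrees of all its pRSMs.*

The proof is in Appendix D.

### 5.2 The Algorithm

1. *Degree bound.* For a diffusive loop, use quantifier elimination to find positive rational lower and upper bounds on the eigenvalues of all covariances. Let $\kappa$ be their ratio, and take $D$ from Theorem 1 or 2. For a biased walk, apply Theorem 3.
2. *Template.* For $d=1,2,\dots$, express C1 and C2 for a template of degree $d$ as a sentence over the reals. Decide it as in [6, Theorem 3].
3. *Stopping.* Return the first solution found. Return "none" once $d$ exceeds the bound from Step 1, if there is one.

Theorems 1–3 show that this procedure halts and is correct.

**Theorem 4 (Decidability).** *For diffusive loops and for biased walks, it is decidable whether a pRSM of any degree exists. If one exists, a pRSM with real algebraic coefficients can be computed.*

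*Remark 3 (Efficiency).* For diffusive loops with conjunctive linear guards and fixed $\kappa$, the largest template has $(n+1)^{O(\log 4m)}$ coefficients. Step 2 uses a decision procedure for the reals, so we do not claim polynomial running time.

## 6 Lower Bounds

Both lower bounds use the single assignment $x:=x+r$, where the coordinates of $r$ are independent fair signs. The loops are therefore $1$-diffusive.

**Theorem 5 (Degree).** *There is $c>0$ with the following property. For every large $n$, there is such a loop in $n$ variables that has a pRSM, but none of degree at most $cn/\log^2n$. Its guard is a conjunction of $m$ rational linear inequalities, with $\log m=O(n\log\log n)$. Thus the least degree is also $\Omega(\log m/(\log\log m)^3)$.*

The *pursuit loop* has variables $x_0,\dots,x_m$ and guard $x_1\le x_0\wedge\dots\wedge x_m\le x_0$. It runs until one of $m$ random walkers overtakes the walker $x_0$.

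**Theorem 6 (Moments).** *For every $m\ge1$, the pursuit loop has no pRSM of any degree. For all large $m$, it satisfies $\mathbb E\,T^{(\ln m)/108}<\infty$ from every initial valuation.*

The proofs are in Appendices E and F. For Brownian pursuit, the logarithmic growth of the tail exponent is due to Kesten [14], and its exact asymptotics to Li and Shao [15]. We include a short proof of the discrete estimate that we need. The new part of Theorem 6 is the absence of a polynomial certificate.

## 7 Conclusion and Future Work

For diffusive loops, the degree of the template can be computed in advance, and finite moments of sufficiently high order guarantee a certificate of low degree. For conjunctive linear guards and fixed conditioning, our logarithmic bounds on the degree and on the moment order are nearly optimal.

Theorem 4 decides the existence of a pRSM. By Theorem 6, this is strictly stronger than finite expected termination time, which we do not decide. Our results also leave out degenerate noise, including variables that never change, and nested loops. Further work could treat these cases and reduce the dependence on $e$ in Theorem 1.

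## Appendix A. Proofs of Lemmas 1–3

Let $F$ be a form of degree $d$. More generally, $F$ may be smooth and positively homogeneous of degree $d$ on an open cone, with $x/|x|$ restricted to a compact subset of that cone. For an increment $U$ at $x$ with covariance $\Sigma$, Taylor's formula gives
$$\mathbb E\,F(x+U)-F(x)=\tfrac12L_\Sigma F(x)+O(|x|^{d-3})\qquad(|x|\to\infty). \tag{3}$$

We also use Hopf's strong minimum principle [11, Theorem 3.5]. Let $F$ be $C^2$ on a connected open set, and suppose that $L_{\Sigma(x)}F(x)\le0$ with $\Sigma(x)\in\mathcal S_\kappa$. If $F$ attains its minimum, then it is constant. No continuity of $\Sigma(\cdot)$ is required. Consequently, a nonzero form that satisfies (1) throughout an open convex cone is strictly positive there.

**Proof of Lemma 1.** By compactness, the two inequalities hold with a uniform margin near $G_\infty$. By (3), the expected change of $f$ is negative at all large $x\in G$. It is therefore at most $c-1$ on all of $G$, for some $c>0$. The expected change of $|x|^2$ is $\operatorname{tr}\Sigma\ge1$, so $f-c|x|^2$ satisfies C2.

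The sets $I$ and $G$ have the same limit directions, and $\deg f>2$. Hence $f-c|x|^2$ is bounded below on $I$, and a suitable $c'$ gives C1. ∎

**Proof of Lemma 2.** An affine function has expected change zero, so $d=\deg\eta\ge2$. Divide C1 at $tu$ by $t^d$ and C2 by $t^{d-2}$. Let $t\to\infty$ along a sequence on which the covariances converge, and apply (3). If $d=2$, the expected change is exactly $\frac12L_\Sigma f$, which is at most $-1$. ∎

**Proof of Lemma 3.** For real $d\ge D$, condition (2) gives
$$L_\Sigma(g^d)=d\,g^{d-2}\big((d-1)|\nabla g|_\Sigma^2+gL_\Sigma g\big)\ge c\,g^{d-2}.$$
Extend $g$ by zero outside $\Omega$, and put
$$\Psi=g^d-\varepsilon|x|^d,\qquad C=\{u:|u|=1,\ \Psi(u)\ge0\}.$$
Then $C$ is a compact subset of $\Omega$, and $L_\Sigma\Psi\ge c\,\varepsilon^{1-2/d}-O(\varepsilon)$ on $C$. Choose $\varepsilon>0$ so small that this lower bound is positive and $\Psi$ takes a positive value.

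(a) Suppose that a nonzero form $f$ of degree $d\ge D$ satisfies (1) on $\Omega$. Then $f>0$ on $\Omega$. Let $\lambda>0$ be the maximum of $\Psi/f$ on $C$, attained at $u$. By homogeneity, $\lambda f-\Psi$ is nonnegative on $\Omega$, and it vanishes at $u$. Its Hessian at $u$ is therefore positive semidefinite. So $\lambda L_\Sigma f(u)\ge L_\Sigma\Psi(u)>0$ for every $\Sigma\in\mathcal S_\kappa$, which contradicts (1).

(b) The degree bound follows from (a) and Lemma 2.

For the moment, take $d=D$. By (3), there is $R$ such that every $x$ with $|x|>R$ and $\Psi(x)\ge0$ lies in $G$ and satisfies $\mathbb E\,\Psi(x+U)\ge\Psi(x)$ for all increments. Put $M=\max_{|x|\le R}\Psi\ge0$. Choose $X_0$ with $\Psi(X_0)>M$, and let $\tau$ be the first time that $\Psi(X_t)\le M$. Under any scheduler, $\tau\le T$ and $\Psi(X_{t\wedge\tau})$ is a submartingale.

Suppose that $\mathbb E\,T^{D/2}<\infty$. The process $X_{t\wedge\tau}$ is a martingale with quadratic variation at most $b^2\tau$. The Burkholder–Davis–Gundy inequality gives $\mathbb E\sup_t|X_{t\wedge\tau}|^D<\infty$. Since $|\Psi(x)|=O(|x|^D)$, dominated convergence yields $\Psi(X_0)\le\mathbb E\,\Psi(X_\tau)\le M$, a contradiction. ∎

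## Appendix B. Proof of Theorem 1

Let $h$ be the product of the leading forms of the nonconstant polynomials in $\phi$. It is a nonzero form of degree $e$. Define
$$Q_k=\sum_{\alpha\in\{1,\dots,n\}^k}(\partial_\alpha h)^2 ,$$
where $\partial_\alpha=\partial_{\alpha_1}\cdots\partial_{\alpha_k}$. Scale $h$ so that the constant $Q_e$ equals $1$.

Euler's identity reads $(e-k)\,\partial_\alpha h=x\cdot\nabla\partial_\alpha h$. It implies that on the unit sphere
$$h^2=Q_0\le Q_1\le\dots\le Q_e=1,\qquad Q_{e+1}=0.$$
Put $B=20\kappa ne^2$ and $\lambda_k=(7eB)^{5^{e-k}}$ for $0\le k\le e$. Thus $\lambda_{k-1}=\lambda_k^5$ and $D=\kappa n\lambda_0^2$.

**Case 1: some $v\in G_\infty$ has $|h(v)|>1/\lambda_0$.**

We have $|\nabla h|\le1$ on the unit ball. Every unit vector in $\Omega=\Omega(v,\lambda_0^2)$ is within $1/\lambda_0$ of $v$. So $h$ has no zero in $\Omega$, and each leading form has a constant nonzero sign there.

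Far from the origin, each guard polynomial has the sign of its leading form, uniformly over compact sets of directions in $\Omega$. This sign pattern satisfies $\phi$, because $v\in G_\infty$. Hence $\Omega$ is eventually in the guard. Example 3 and Lemma 3 give alternative (b).

**Case 2: $|h|\le1/\lambda_0$ on $G_\infty$.**

Define
$$H_k=|x|^{2k}Q_k,\qquad p_k=|x|^{2e}-\lambda_kH_k,\qquad f=\sum_{k=0}^{e-1}p_k^2 .$$
We show that the form $f$, of degree $4e$, satisfies the hypotheses of Lemma 1. The term $p_k^2$ supplies the decrease where the derivatives of $h$ up to order $k$ are small and those of order $k+1$ are not.

Fix a unit vector $x$ and $\Sigma\in\mathcal S_\kappa$, and write $L=L_\Sigma$. For $k<e$, Cauchy–Schwarz gives $|\nabla Q_k|\le2\sqrt{Q_k}$. Moreover,
$$LQ_k=2\sum_\alpha|\nabla\partial_\alpha h|_\Sigma^2+2\sum_\alpha\partial_\alpha h\;L\partial_\alpha h .$$
The first term lies in $[2Q_{k+1},2\kappa]$. The second has absolute value at most $2\kappa\sqrt{nQ_kQ_{k+2}}\le2\kappa\sqrt{nQ_k}$. By the product rule,
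$$\nabla H_k=\nabla Q_k+2kQ_kx,\qquad LH_k=LQ_k+4k\,x^{\mathsf T}\Sigma\nabla Q_k+Q_k\,L|x|^{2k}.$$
Also $0\le L|x|^{2k}\le6\kappa ne^2$ for $k\le e$. Together these estimates give
$$|\nabla H_k|_\Sigma^2\le BQ_k,\qquad |LH_k|\le B,\qquad LH_k\ge2Q_{k+1}-B\sqrt{Q_k}. \tag{4}$$
Both $L|x|^{2e}$ and $\big|\nabla|x|^{2e}\big|_\Sigma^2$ lie in $[0,B]$.

We now use $L(p^2)=2p\,Lp+2|\nabla p|_\Sigma^2$. For every $k<e$, we have $|p_k|\le\lambda_k$, $|Lp_k|\le2B\lambda_k$ and $|\nabla p_k|_\Sigma^2\le4B\lambda_k^2$. Hence
$$L(p_k^2)\le12B\lambda_k^2. \tag{5}$$

Call an index $k$ *small* if $\lambda_k\sqrt{Q_k(x)}\le1$. For a small $k<e$, (4) gives
$$\tfrac12\le p_k\le1,\qquad Lp_k\le2B-2\lambda_kQ_{k+1},\qquad |\nabla p_k|_\Sigma^2\le4B,$$
and therefore
$$L(p_k^2)\le12B-2\lambda_kQ_{k+1}. \tag{6}$$

Let $x\in G_\infty$. The index $0$ is small, so $f(x)\ge1/4$. The index $e$ is not small. Let $l$ be the first index that is not small, so that $Q_l>\lambda_l^{-2}$. Apply (6) for $k<l$ and (5) for $k\ge l$. This gives
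$$Lf(x)\le12eB\lambda_l^2-2\lambda_{l-1}Q_l<12eB\lambda_l^2-2\lambda_l^3<0,$$
since $\lambda_l\ge7eB$. Lemma 1 gives alternative (a). ∎

## Appendix C. Proof of Theorem 2

We may assume that $G$ is nonempty. Let $\theta_1,\dots,\theta_m$ be the inward unit normals of the guard inequalities. Let $v=\sum_iw_i\theta_i$ be the point of least norm in their convex hull, where $w_i\ge0$ and $\sum_iw_i=1$. Put $\rho=|v|$.

**Case 1: $\rho\le1/(6\kappa)$.**

Each $\theta_i\cdot x$ is bounded below on $I$. For large $M$, the functions $s_i=\theta_i\cdot x+M$ are therefore at least $M/2$ on $I$. Put
$$\beta=4\kappa,\qquad S=\sum_iw_is_i,\qquad \eta=\sum_iw_is_i(s_i-\beta S)^2 .$$
Condition C1 holds. Let $\sigma_i=|\theta_i|_\Sigma^2$ and $\bar\sigma=\sum_iw_i\sigma_i$, which all lie in $[1,\kappa]$. Differentiating
$$\eta=\sum_iw_is_i^3-2\beta S\sum_iw_is_i^2+\beta^2S^3$$
gives
$$L_\Sigma\eta=\sum_iw_is_i\Big(6\sigma_i-4\beta\bar\sigma-8\beta\,\theta_i^{\mathsf T}\Sigma v+6\beta^2|v|_\Sigma^2\Big).$$
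Since $\beta\rho\le2/3$, each bracket is at most $\kappa\,(6-16+\frac{16}3+\frac83)=-2\kappa$.

The third derivatives of $\eta$ are constants that do not depend on $M$. So the expected change of $\eta$ on $G$ is at most $-\kappa M/2+O(1)$, and C2 holds for large $M$.

**Case 2: $\rho>1/(6\kappa)$.**

By minimality, $\theta_i\cdot v\ge\rho^2$ for all $i$. Thus the cone $\Omega=\{x:\theta_i\cdot x>0\text{ for all }i\}$ is nonempty, and it is eventually in the guard. Put
$$q=\log_22m,\qquad g=\Big(\sum_i(\theta_i\cdot x)^{-q}\Big)^{-1/q},\qquad \pi_i=\Big(\frac{g}{\theta_i\cdot x}\Big)^q .$$
Then $0<g\le\min_i\theta_i\cdot x$ and $\sum_i\pi_i=1$. Differentiation gives
$$\nabla g=\sum_i\pi_i^{1+1/q}\theta_i,\qquad g\,\nabla^2g=(q+1)\Big(\nabla g\,\nabla g^{\mathsf T}-\sum_i\pi_i^{1+2/q}\theta_i\theta_i^{\mathsf T}\Big).$$
Let $A=\sum_i\pi_i^{1+1/q}$. By convexity, $A\ge m^{-1/q}\ge1/2$. By the definition of $\rho$, we have $|\nabla g|\ge\rho A$. For $D=72\kappa^3(q+1)$, the left side of (2) is therefore at least
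$$(D+q)\rho^2A^2-(q+1)\kappa A\ \ge\ A\Big(\frac{(D+q)\rho^2}{2}-(q+1)\kappa\Big)\ \ge\ \frac{\rho^2}4 .$$
So $g$ is a barrier of order $72\kappa^3\log_24m$.

The cone $\Omega$ also contains $\Omega(v/\rho,\rho^{-2})$, which has a barrier of order $72\kappa^3n$ by Example 3. Apply Lemma 3 with the smaller of the two orders.

**Convex guards.** Let $\Theta$ be the set of unit vectors $\theta$ such that $\theta\cdot x$ is bounded below on $G$. If $\Theta$ is empty, then $G=\mathbb R^n$, and Example 3 applies with $a=1$. If a convex combination of vectors in $\Theta$ has norm at most $1/(6\kappa)$, then Case 1 applies.

Otherwise, the point $v$ of least norm in the closed convex hull of $\Theta$ has norm $\rho\ge1/(6\kappa)$. The open cone $\Omega(v/\rho,\rho^{-2})$ then lies in the recession cone of $\overline G$. A translate of it lies in $\operatorname{int}\overline G\subseteq G$, so it is eventually in the guard. Example 3 and Lemma 3 finish the proof. ∎

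## Appendix D. Proof of Theorem 3

We may assume that $G$ contains a point $x_*$. Let $\theta_i$ be the inward normals of the guard, let $K=\{x:\theta_i\cdot x\ge0\text{ for all }i\}$, and let $\mu_j=\mathbb E\,U_j$. Linear programming finds one of the following cases that applies.

**Case 1: $K$ has empty interior.** By Gordan's theorem, a nontrivial nonnegative combination of the $\theta_i$ vanishes. So some $\theta_i\cdot x$ is bounded on $I$. By two-sidedness, there is $\lambda>0$ with $\mathbb E\exp(\lambda\theta_i\cdot U_j)\ge2$ for all $j$.

For large $C$, the function $-C\exp(\lambda\theta_i\cdot x)$ has expected change at most $-3$ on $G$. Approximate it within $1$ on $I$ by a polynomial in $\theta_i\cdot x$, and add a constant. This gives a pRSM.

**Case 2: the convex hull of the $\mu_j$ misses $K$.** By separation, some nonnegative combination $\theta$ of the $\theta_i$ has $\theta\cdot\mu_j\le-1$ for all $j$. Then $\theta\cdot x$ plus a constant is a pRSM.

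**Case 3: neither holds.** Some rational mixture $U$ of the increments has mean $\mu\in K$. Its covariance $\Sigma$ is positive definite, by two-sidedness.

Let $\eta$ be a pRSM, and put $H(t,z)=\eta(x_*+t\mu+z)$. For $t\ge0$ and $z\in K$,
$$H(t,z)\ge0,\qquad \mathbb E\,H(t+1,z+U-\mu)\le H(t,z).$$
Give $t$ weight $2$ and each $z_i$ weight $1$. Let $f$ be the part of $H$ of highest weight $d$. Then $d\ge\deg\eta$. Substituting $(R^2t,Rz)$ and letting $R\to\infty$ gives $f\ge0$ and $2\partial_tf+L_\Sigma f\le0$ on the same set. By Euler's identity, the nonzero polynomial $F=f(1,\cdot)$ satisfies
$$F\ge0,\qquad dF-z\cdot\nabla F+L_\Sigma F\le0\qquad\text{on }K.$$

Choose a unit ball in $K$ with rational centre $z_0$, and let $w=1-|z-z_0|^2$. Multiply the last inequality by $w^3$ and integrate by parts over the ball. The boundary terms vanish, so
$$\int F\,\big((d+n)w^3+z\cdot\nabla(w^3)+L_\Sigma(w^3)\big)\,dz\le0 .$$
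Put $c_1=6(|z_0|+1+\operatorname{tr}\Sigma)$ and $c_2=24\lambda_{\min}(\Sigma)$. The factor that multiplies $F$ is at least
$$w\big(dw^2-c_1w+c_2(1-w)\big).$$
If $4c_2d>(c_1+c_2)^2$, this is positive on the open ball, which is impossible. Hence $\deg\eta\le(c_1+c_2)^2/(4c_2)$. ∎

## Appendix E. Proof of Theorem 5

Here $\kappa=1$ and $L_\Sigma=\Delta$. Let $d=\lfloor cn/\log_2^2n\rfloor$, with $c>0$ small and $n$ large. Let $k$ be the least even integer with $k\ge3d\log_2n$, and put $\tau=2\sqrt{k/n}$. Then $\tau^2=\Theta(1/\log n)$. Let $v$ be the first coordinate vector.

**Step 1: few rays exclude all degrees up to $d$.**

Fix $2\le j\le d$. By Example 3, the cone $\Omega_j=\Omega(v,j/(4n))$ has a barrier of order $j$. Consider the linear functionals
$$f\mapsto f(u),\qquad f\mapsto-\Delta f(u)\qquad(u\in\Omega_j\cap\mathbb Q^n)$$
on the space of forms of degree $j$. By Lemma 3(a) and continuity, no nonzero form makes all of them nonnegative. So they positively span the dual space, whose dimension is at most $n^j$.

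A set that positively spans $\mathbb R^N$ has a subset of at most $2N$ elements that does so [7]. We obtain a set $W_j\subset\Omega_j$ of at most $2n^j$ unit vectors, with rational directions, such that
$$\text{no nonzero form of degree $j$ has } f\ge0\text{ and }\Delta f\le0\text{ on }W_j. \tag{7}$$
Give each $u\in W_j$ the *cost* $j(u)=j$. The definition of $\Omega_j$ implies $u\cdot v\ge\sqrt{j(u)/(5n)}$. Let $K_0$ be the convex cone generated by $W_2,\dots,W_d$.

**Step 2: few caps cover $K_0$.**

We construct a set $Y$ of at most $2^k$ unit vectors such that every unit vector $x\in K_0$ has $x\cdot y\ge4\tau$ for some $y\in Y$. We use greedy approximation in the style of Maurey and Jones [13].

Put $v$ into $Y$. It remains to treat $x=\sum_u\alpha_uu$ with $\alpha_u\ge0$ and $x\cdot v<4\tau$. For such $x$,
$$\sum_u\alpha_u\sqrt{j(u)}\le4\tau\sqrt{5n}=\sqrt{320k}=:B .$$
Select generators one at a time, and let $\Pi$ be the orthogonal projection onto the span of those selected. Continue while $|\Pi x|^2<1/2$ and the total cost is less than $d$.

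At such a step, $(x-\Pi x)\cdot x>1/2$. So some generator $u$ satisfies $(x-\Pi x)\cdot u\ge\sqrt{j(u)}/(2B)$. Selecting it increases $|\Pi x|^2$ by at least $j(u)/(4B^2)$.

When the process stops, the total cost is less than $2d$, the span has dimension at most $d$, and $|\Pi x|^2\ge d/(1280k)$.

There are at most $2^J(2n)^J$ sequences of generators of total cost $J$, and so at most $(4n)^{2d}$ possible spans. For each span, put into $Y$ a $1$-net of its unit sphere, with at most $3^d$ points. Then
$$|Y|\le1+(48n^2)^d\le n^{3d}\le2^k.$$
Some point $y$ of the relevant net satisfies
$$x\cdot y\ge\tfrac12|\Pi x|\ge\sqrt{d/(5120k)} .$$
This is at least $4\tau$ when $dn\ge64\cdot5120\,k^2$. That inequality holds for small $c$, since $k\le4d\log_2n$.

**Step 3: the guard.**

The dual cone $K_0^*$ is a rational polyhedral cone, so rational directions are dense in it. Choose such directions $\theta_1,\dots,\theta_m$ to form a $(\tau/2)$-net of its unit vectors, with $m\le(O(1)/\tau)^n$. Then $\log m=O(n\log\log n)$. Let
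$$G=\{x:\theta_i\cdot x\ge0\text{ for all }i\}\supseteq K_0 .$$
By Lemma 2 and (7), there is no pRSM of degree at most $d$.

Every unit vector $x\in G$ satisfies
$$\operatorname{dist}(x,K_0)=\max_{\theta\in K_0^*,\ |\theta|\le1}(-\theta\cdot x)\le\tau/2 .$$
By Step 2, some $y\in Y$ has $x\cdot y\ge4\tau(1-\tau/2)-\tau/2\ge3\tau$.

**Step 4: a pRSM of degree $k$.**

Let $P_l$ be the monic Gegenbauer polynomials for the weight $(1-t^2)^{(n-3)/2}$. We use two classical facts [18]. For a unit vector $y$, the function $|x|^kP_k(x\cdot y/|x|)$ is a harmonic form of degree $k$. Also,
$$P_{l+1}=tP_l-b_lP_{l-1},\qquad b_l=\frac{l(l+n-3)}{(2l+n-2)(2l+n-4)}\le\frac ln .$$
The zeros of $P_k$ are the eigenvalues of the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt{b_1},\dots,\sqrt{b_{k-1}}$. They therefore lie in $[-\tau,\tau]$.

Since $P_k$ is even, $P_k(t)=\prod_{i=1}^{k/2}(t^2-t_i^2)$ with $|t_i|\le\tau$. Hence $P_k\ge-\tau^k$ everywhere, and $P_k(t)\ge8^{k/2}\tau^k$ for $t\ge3\tau$.

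By Step 3, the harmonic form
$$h(x)=\sum_{y\in Y}|x|^kP_k(x\cdot y/|x|)$$
is at least $\tau^k(8^{k/2}-2^k)>0$ on the unit vectors of $G$. For small $\varepsilon>0$, the form $h-\varepsilon|x|^k$ satisfies the hypotheses of Lemma 1. ∎

## Appendix F. Proof of Theorem 6

**No pRSM exists.**

Suppose that a pRSM has leading form $f$ of degree $d$. By Lemma 2, $d\ge2$, and $f\ge0$ and $\Delta f\le0$ on the cone $G$. If $d=2$, then $\Delta f<0$. By the strong minimum principle, $f>0$ in the interior of $G$.

Let $\mathrm{He}_l$ be the monic Hermite polynomial for the standard normal law, and let $z_l$ be its largest zero. The sequence $z_l$ is strictly increasing. Put $N=\lfloor d/2\rfloor+1$. Gauss quadrature [18] gives a probability distribution on the zeros of $\mathrm{He}_N$ that has the standard normal moments up to order $2N-1\ge d$. Let $\xi_1,\dots,\xi_m$ be independent with this distribution, and put
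$$F(y,t)=\mathbb E\,f(y,\sqrt t\,\xi_1,\dots,\sqrt t\,\xi_m).$$

For polynomials of degree at most $d$, such expectations are unchanged if the $\xi_i$ are replaced by standard normal variables. The heat equation therefore gives $2\partial_tF+\partial_y^2F=\mathbb E\,\Delta f(y,\sqrt t\,\xi)$. Homogeneity gives $y\partial_yF+2t\partial_tF=dF$.

Since $\xi_i\le z_N$, the function $u=F(\cdot,1)$ satisfies
$$u\ge0,\qquad u''-yu'+du\le0\qquad(y\ge z_N).$$
The first inequality is strict for $y>z_N$, and the second is strict if $d=2$.

The polynomial $\mathrm{He}_d$ solves $u''-yu'+du=0$ and is positive beyond $z_d\ge z_N$. Hence
$$W=\exp(-y^2/2)\,\big(u'\,\mathrm{He}_d-u\,\mathrm{He}_d'\big)$$
has derivative $\exp(-y^2/2)\,\mathrm{He}_d\,(u''-yu'+du)\le0$ on $[z_d,\infty)$. It tends to $0$ at infinity. So $W(z_d)\ge0$, with strict inequality if $d=2$.

On the other hand,
$$W(z_d)=-\exp(-z_d^2/2)\,u(z_d)\,\mathrm{He}_d'(z_d)\le0 .$$
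This inequality is strict if $d\ge3$, because then $N<d$. Both cases are contradictory.

**The moment bound.**

Put $a=\frac13\sqrt{\ln m}$ and $p=a^2/6$. Let $V$ be the average of the gaps $x_0-x_i$. Divide the run into stages. A stage has a *scale* $v\ge\max\{V,v_*\}$, where $v_*$ is a large constant depending on $m$, and lasts $\ell=\lceil v^2/a^2\rceil$ steps. If $V$ changes by $Z$ during the stage, the next scale is $v'=v+|Z|$. For the estimates, we let the walk continue to the end of a stage even if the loop stops.

At the start of a stage, at least $m/2$ gaps are at most $2v$. If the loop survives the stage, then either $x_0$ has increased by more than $v$, or each of these pursuers has increased by at most $3v$.

Let $\bar\Phi$ be the standard normal tail. By the central limit theorem, the probability of survival is at most
$$\bar\Phi(a)+\big(1-\bar\Phi(3a)\big)^{m/2}+o(1)\qquad(v\to\infty).$$
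We have $\bar\Phi(a)\le\frac12\exp(-a^2/2)$ and $\bar\Phi(3a)=m^{-1/2-o(1)}$. So the probability is at most $\exp(-a^2/2)$ when $m$, and then $v_*$, are large.

The variable $Z$ is a sum of $\ell$ independent centred terms in $[-2,2]$. By Hoeffding's lemma,
$$\mathbb E\,(v'/v)^{2p}\le\mathbb E\exp(2p|Z|/v)\le2\exp(8p^2\ell/v^2)\le2\exp(a^2/4).$$
For large $m$, Cauchy–Schwarz now gives
$$\mathbb E\big[(v')^p;\ \text{survival}\big]\le v^p\sqrt{2\exp(-a^2/4)}\le v^p/2 .$$

Let $v_l$ be the scale of stage $l$, with $v_l=0$ if the loop has already stopped. Then $\mathbb E\,v_l^p\le2^{-l}v_0^p$ and $T\le\sum_lv_l^2$. For $p\ge2$, Minkowski's inequality gives $\mathbb E\,T^{p/2}<\infty$. Finally, $p/2=(\ln m)/108$. ∎

## References

1. Abate, A., Giacobbe, M., Ichtchenko, S., Roy, D.: Complete ω-regular supermartingale certificates. arXiv:2605.21134 (2026)
2. Ahmadi, A.A., Jungers, R.M.: Lower bounds on complexity of Lyapunov functions for switched linear systems. Nonlinear Anal. Hybrid Syst. 21 (2016)
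3. Armstrong, S.N., Sirakov, B., Smart, C.K.: Singular solutions of fully nonlinear elliptic equations and applications. Arch. Ration. Mech. Anal. 205 (2012)
4. Burkholder, D.L.: Exit times of Brownian motion, harmonic majorization, and Hardy spaces. Adv. Math. 26 (1977)
5. Chakarov, A., Sankaranarayanan, S.: Probabilistic program analysis with martingales. In: CAV (2013)
6. Chatterjee, K., Fu, H., Goharshady, A.K.: Termination analysis of probabilistic programs through Positivstellensatz's. In: CAV (2016); arXiv:1604.07169
7. Davis, C.: Theory of positive linear dependence. Amer. J. Math. 76 (1954)
8. Denisov, D., Wachtel, V.: Random walks in cones. Ann. Probab. 43 (2015)
9. Ferrer Fioriti, L.M., Hermanns, H.: Probabilistic termination: soundness, completeness, and compositionality. In: POPL (2015)
10. Giesl, J., Giesl, P., Hark, M.: Computing expected runtimes for constant probability programs. In: CADE (2019)
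11. Gilbarg, D., Trudinger, N.S.: Elliptic Partial Differential Equations of Second Order. Springer, 2nd edn. (1983)
12. Humbert, E., Raschel, K.: Discrete harmonic polynomials in multidimensional orthants. arXiv:2505.19622 (2025)
13. Jones, L.K.: A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training. Ann. Statist. 20 (1992)
14. Kesten, H.: An absorption problem for several Brownian motions. In: Seminar on Stochastic Processes 1991. Birkhäuser (1992)
15. Li, W.V., Shao, Q.-M.: A normal comparison inequality and its applications. Probab. Theory Related Fields 122 (2002)
16. Majumdar, R., Sathiyanarayana, V.R.: Sound and complete proof rules for probabilistic termination. In: POPL (2025)
17. Neumann, E., Ouaknine, J., Worrell, J.: On ranking function synthesis and termination for polynomial programs. In: CONCUR (2020)
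18. Andrews, G.E., Askey, R., Roy, R.: Special Functions, Chapters 5, 6 and 9. Cambridge University Press (1999)
19. Xue, B.: Sufficient and necessary continuous barrier-like conditions for discrete-time stochastic reach-avoid verification. arXiv:2609.23973 (2026)
20. Zhu, S., Kincaid, Z.: Breaking the mold: nonlinear ranking function synthesis without templates. In: CAV (2024); arXiv:2409.18063
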